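# One-Bit Distributed Estimation in Noise of Unknown Density: A Short Proof by Midpoint Rounding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ribeiro and Giannakis bounded the mean-squared error (mse) of a location estimator built from threshold comparisons of independent, identically distributed observations with unknown probability density function (pdf). We give a short, self-contained proof of their result, for both independent and dependent binary observations. Once a missing end-point term is restored, the estimator has the same mean as a single observation rounded to the midpoint of its quantization cell. For a Lipschitz pdf supported in a known interval, the bias bound then follows from one elementary integral. The variance bound for dependent observations follows from the Cauchy–Schwarz inequality. The proof covers arbitrary threshold grids and retains the original constants, with the derivative of the pdf bounded in absolute value. It also shows that, for suitably growing grids, consistency requires only a finite mean.**

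***Index Terms*—Distributed parameter estimation, nonparametric estimation, quantization, wireless sensor networks (WSNs).**

## I. Introduction

A sensor in a wireless sensor network (WSN) may have the bandwidth to report only whether its observation exceeds a threshold. If the noise pdf is known, the fusion center can recover a location parameter by inverting the probability of that event. If it is not, several thresholds must be combined. Luo constructed universal estimators for this setting when the noise is bounded [4], [5]. Ribeiro and Giannakis [6] allowed an arbitrary deterministic grid of thresholds, bounded the bias and variance of the resulting estimator, and deduced its consistency. This result, [6, Props. 3 and 4, Cor. 1], gives their paper its subtitle, and it is the one we reprove. The parametric and vector models of [6] are not treated here.

The proof in [6] has three ingredients:

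1. The mean is rewritten as an integral of the complementary cumulative distribution function (CCDF).
2. The bias is bounded by quoting the remainder formula of the trapezoidal rule.
3. For dependent bits, all pairwise covariances are computed and summed.

Elementary proofs of the second ingredient, by integration by parts, appear in [1], [2], and [9]. More recently, Kumar and Vatedka [3, Sec. 3.4] analyzed a closely related estimator for bounded pdfs and equispaced thresholds. They too start from the tail integral, which they approximate by a Riemann sum.

Our observation is that the first two ingredients largely undo each other. The first passes from the pdf to the CCDF, and the proof of the second passes back. We omit both and show directly that the bias is a mean rounding error. The same representation makes the covariances unnecessary.

The tools involved are classical. The study of moments of midpoint-rounded data goes back to Sheppard [8] and is surveyed in [7]. Subtracting a constant inside an integral against a zero-mean linear kernel is a standard device, used for the trapezoidal rule by Cruz-Uribe and Neugebauer [1]. The variance computation for independent bits is the one in [6]. What we contribute is the shorter route through the whole result.

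Section II defines the estimator and records three corrections that the statement in [6] needs. Section III contains the proof, for independent (Section III-A) and dependent (Section III-B) binary observations, and a consequence for bounded observations on equispaced grids (Section III-C). Section IV concludes. The Appendix justifies the corrections.

## II. Problem Statement

Consider $N$ sensors observing

$$x(n)=\theta+w(n),\qquad n=0,\ldots,N-1 \tag{1}$$

where the $w(n)$ are independent and identically distributed, integrable, and of zero mean. We write $x$ for a generic observation, so that $\mathrm E(x)=\theta$, and $p_x$ for its pdf when one exists.

Fix $K\ge1$ and a grid $-T=\tau_0<\tau_1<\cdots<\tau_{K+1}=T$. For $k=0,\ldots,K$, the cell $(\tau_k,\tau_{k+1}]$ has length $h_k$ and midpoint $m_k$. Let $\tau_{\max}:=\max_k h_k$. For $k=1,\ldots,K$, define

$$q_k:=\Pr\{x>\tau_k\},\qquad a_k:=m_k-m_{k-1}=\frac{\tau_{k+1}-\tau_{k-1}}{2}\le\tau_{\max}. \tag{2}$$

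Let $\hat q_k$ be the average of the bits $\mathbf 1\{x(n)>\tau_k\}$ over the sensors that use threshold $\tau_k$. The fusion center forms

$$\hat\theta:=m_0+\sum_{k=1}^K a_k\hat q_k. \tag{3}$$

As in [6], thresholds are assigned in one of two ways.

- *Independent binary observations:* $K$ divides $N$, and the sensors form $K$ disjoint groups of size $N/K$, with group $k$ using $\tau_k$. We denote (3) by $\hat\theta_I$.
- *Dependent binary observations:* every sensor uses all $K$ thresholds. We denote (3) by $\hat\theta_D$.

*Remark 1:* We depart from the printed text of [6] in three places.

i) The estimator [6, (30)] has $-T$ in place of $m_0=-T+h_0/2$, because an end-point term of the trapezoidal rule was dropped. Formula (3) is what that rule actually gives.

ii) The constant $\dot p_{\max}$ is printed without an absolute value. We use $\sup_{|u|<T}|\dot p_x(u)|$, which is the quantity needed in the proof following [6, (37)].

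iii) The condition $\tau_{\max}\propto K^{-1}$ is read as $\tau_{\max}\le cT/K$ for a constant $c$.

Without either of the first two corrections, the bias bound of [6] is false. The third is needed because $T\to\infty$. See the Appendix.

## III. Scalar Parameter Estimation—Midpoint Rounding

Consider the staircase function

$$r(u):=m_0+\sum_{k=1}^K a_k\mathbf 1\{u>\tau_k\}. \tag{4}$$

Since $a_k=m_k-m_{k-1}$, the sum telescopes, and $r(u)=m_k$ on $(\tau_k,\tau_{k+1}]$. Thus $r$ *rounds to the midpoint of the cell*. It equals $m_0$ to the left of the grid and $m_K$ to the right.

Under either assignment $\mathrm E(\hat q_k)=q_k$, so (3) and (4) give $\mathrm E(\hat\theta)=\mathrm E[r(x)]$. Both estimators therefore have the same bias $e_a$, and

$$e_a=\mathrm E[r(x)-x],\qquad \mathrm E[(\hat\theta-\theta)^2]=e_a^2+\operatorname{var}(\hat\theta). \tag{5}$$

It remains to bound the two terms of the mse.

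### A. Independent Binary Observations

The following proposition gives [6, Prop. 3]. A pdf with bounded derivative, as assumed there, satisfies the Lipschitz condition by the mean value theorem.

**Proposition 1:** Consider the estimator $\hat\theta_I$.

a) If $x$ has a pdf that vanishes outside $(-T,T)$ and is Lipschitz on $(-T,T)$ with constant $\dot p_{\max}$, then

$$|e_a|\le\frac{T\dot p_{\max}}{6}\,\tau_{\max}^2. \tag{6}$$

b) For any noise distribution,

$$\operatorname{var}(\hat\theta_I)=V:=\frac KN\sum_{k=1}^K a_k^2\,q_k(1-q_k). \tag{7}$$

*Proof:* The function $m_k-u$ integrates to zero over the $k$th cell, so we may subtract a constant from $p_x$ on that cell. Hence (5) reads

$$e_a=\sum_{k=0}^K\int_{\tau_k}^{\tau_{k+1}}(m_k-u)\,[p_x(u)-p_x(m_k)]\,du. \tag{8}$$

The integrand has magnitude at most $\dot p_{\max}(u-m_k)^2$, whose integral over the cell is $\dot p_{\max}h_k^3/12$. Since $\sum_k h_k^3\le2T\tau_{\max}^2$, we obtain (6).

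For b), the $\hat q_k$ in (3) are independent, and each has variance $q_k(1-q_k)/(N/K)$. □

### B. Dependent Binary Observations

When every sensor uses every threshold, (3) is the sample mean of the rounded data, $\hat\theta_D=N^{-1}\sum_n r(x(n))$. This leads to [6, Prop. 4].

**Proposition 2:** Under the hypothesis of Proposition 1a), the bias of $\hat\theta_D$ satisfies (6). For any noise distribution, and with $V$ defined by the sum in (7),

$$\operatorname{var}(\hat\theta_D)\le V\le\frac{K^2\tau_{\max}^2}{4N}. \tag{9}$$

*Proof:* The bias is the quantity $e_a$ already bounded through (8). By the Cauchy–Schwarz inequality $(\sum_{k=1}^K z_k)^2\le K\sum_{k=1}^K z_k^2$,

$$\operatorname{var}(\hat\theta_D)=\frac{\operatorname{var}[r(x)]}{N}=\frac1N\,\mathrm E\Bigg[\bigg(\sum_{k=1}^K a_k\big(\mathbf 1\{x>\tau_k\}-q_k\big)\bigg)^2\Bigg]\le V.$$

The second inequality in (9) holds because $a_k\le\tau_{\max}$ and $q_k(1-q_k)\le1/4$. □

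On an equispaced grid, $\tau_{\max}=2T/(K+1)<2T/K$. Under the hypothesis of Proposition 1a), both estimators then satisfy

$$\mathrm E[(\hat\theta-\theta)^2]<\frac{4T^6\dot p_{\max}^2}{9K^4}+\frac{T^2}{N} \tag{10}$$

which is [6, (39) and (45)].

Consistency needs neither smoothness nor bounded support. Rounding moves a point $u$ by at most $\tau_{\max}/2+(|u|-T)^+$, where $y^+:=\max(y,0)$. For every integrable $x$, (5) therefore gives

$$|e_a|\le\frac{\tau_{\max}}2+\mathrm E\big[(|x|-T)^+\big]. \tag{11}$$

**Corollary 1:** Fix any distribution with $\mathrm E|x|<\infty$. Let $T,K,N\to\infty$ in such a way that i) $\tau_{\max}\le cT/K$ for a constant $c$; and ii) $T^2/N\to0$ and $T/K\to0$. Then $\hat\theta_I$ and $\hat\theta_D$ are asymptotically unbiased and converge to $\theta$ in mean square.

*Proof:* By (7) and (9), both variances are at most $c^2T^2/(4N)\to0$. The first term in (11) is at most $cT/(2K)\to0$. The second tends to zero by dominated convergence. □

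This contains [6, Cor. 1], whose condition $T^6/K^4\to0$ implies $T/K\to0$. It also supplies the tail estimate needed for the claim, made after that corollary, that the support may be unbounded. The proof of the result in [6] is now complete.

### C. Practical Considerations

In [6], the two assignments are compared through their common upper bound (10), with the caution that bounds need not reflect actual performance. Equations (5), (7), and (9) compare the actual errors. With the same grid and the same number of sensors, the mse of $\hat\theta_D$ never exceeds that of $\hat\theta_I$. For bounded observations and equispaced thresholds, however, the extra bits gain nothing in the worst case.

**Corollary 2:** Let the grid be equispaced. For either estimator, the maximum of the mse over all distributions of $x$ on $[-T,T]$, with or without a pdf, is

$$\frac{T^2}{(K+1)^2}\left(1+\frac{K^2}{N}\right). \tag{12}$$

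*Proof:* Let $\tau:=2T/(K+1)$. By (11), $e_a^2\le\tau^2/4$. By (7) and (9), both variances are at most $K^2\tau^2/(4N)$. These bounds add up to (12).

For equality, let $x$ take the values $\tau_1$ and $T$ with probability $1/2$ each. Then $r(x)-x=-\tau/2$ always, and $q_k=1/2$ for all $k$. The $K$ indicators $\mathbf 1\{x>\tau_k\}$ also coincide, so both inequalities in (9) are equalities. □

In particular, take $K=N$, so that each sensor sends one bit $b(n)$ using its own threshold. The estimator is

$$\hat\theta_I=\frac{T}{N+1}\sum_{n=0}^{N-1}\big[2b(n)-1\big] \tag{13}$$

which is the corrected form of [6, (40)]. Its worst-case mse over distributions on $[-T,T]$ is exactly $T^2/(N+1)$. Thus the first term of (10) can be dropped in this case. This agrees with the $T^2/N$ guarantee for the universal scheme of [5]; see [6, Remark 2].

## IV. Conclusion

The nonparametric estimator of Ribeiro and Giannakis, with its end-point term restored, is unbiased for the mean of a midpoint-rounded observation. This reduces its analysis to the cellwise integral (8), the variance of a sum of independent bits, and one application of the Cauchy–Schwarz inequality. No tail-integral representation, quadrature remainder, integration by parts, or covariance formula is needed. Smoothness of the pdf enters only in the second-order bias bound (6).

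## Appendix

### A. The End-Point Term

The printed estimator [6, (30)] equals $\hat\theta-h_0/2$. A deterministic shift does not change the variance, so (7) and (9) hold for it as well. So does Corollary 1, since $h_0\to0$ there.

Its bias, however, is $e_a-h_0/2$, which need not satisfy (6). Take $T=1$ and $p_x(u)=(1+\cos\pi u)/2$ on $(-1,1)$, so that $\theta=0$ and $\dot p_{\max}=\pi/2$. On an equispaced grid with step $\tau=2/(K+1)\le1$, symmetry gives $e_a=0$. The printed estimator thus has bias of magnitude $\tau/2$. This exceeds the claimed bound $\pi\tau^2/12$ for every $K\ge1$.

The same term is missing from [6, (40)], whose second expression also lacks a factor of 2 in front of the sum.

### B. The Bound on the Derivative

An upper bound on the signed derivative does not imply (6), even for the estimator (3). Take $T=1$. Divide $(-1,1/2]$ into twelve cells of length $1/8$, and let the last cell be $(1/2,1]$. Let $g(u)=u+1$ on $(-1,3/4)$ and $g(u)=0$ elsewhere. Then

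$$\int[r(u)-u]\,g(u)\,du=-\frac1{512}+\int_0^{1/4}s\left(\frac74-s\right)ds=\frac{73}{1536}>\frac1{24}=\frac{T\tau_{\max}^2}{6}.$$

Convolve $g$ with a smooth pdf supported in $(0,\epsilon)$. Since $g(u)-u$ is nonincreasing, the result is a smooth function with derivative at most $1$ everywhere. For small $\epsilon$, it vanishes outside $(-1,1)$ and still satisfies the strict inequality. Normalizing it to a pdf scales the integral and the derivative bound by the same factor, so (6) fails with the signed maximum.

### C. The Mesh Condition

Every grid satisfies $K\tau_{\max}\ge2TK/(K+1)\ge T$. When $T\to\infty$, the proportionality factor in $\tau_{\max}\propto K^{-1}$ therefore cannot stay fixed. The reading $\tau_{\max}\le cT/K$ includes, with $c=2$, the equispaced grids underlying the bounds used to prove [6, Cor. 1].
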